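# Serial KTD: FDR Control and a Sharp Query Threshold for Training Data Detection under Bounded Exchangeability Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff-based training data detection (KTD) controls the false discovery rate (FDR) when non-member texts are exchangeable with their paraphrases. Real paraphrasers are inexact, and the existing certified correction needs a matched pool of known non-members. We show that iterating the inexact paraphraser can replace this pool. Suppose that, for non-members, one edit and its reversal differ in probability by at most a known factor $\Gamma$. We give a rule for accepting or rejecting successive edits under which quantized score comparisons generated from **one** text obey the same exponential bound as comparisons from **independent** texts. Neither stationarity nor mixing is required. This gives finite-sample FDR control under arbitrary dependence between candidates, and a pathwise version holds for every paraphraser.

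When members are sparse and their quantized score changes follow a fixed law, we determine the exact first-order tradeoff between paraphraser calls and editing depth. Above this threshold, our procedure has power tending to one. Below it, every FDR-controlling auditor that sees only scores has asymptotically trivial worst-case power, even with a perfectly matched null pool.

## 1 Introduction

Audits of large language models (LLMs) often ask which texts in a collection were used for training. A false claim of membership can have legal consequences, so the reported list needs an error guarantee. KTD [Hu et al., 2025] compares the model's score on each text with its score on paraphrases, called knockoffs. Its FDR guarantee rests on sign symmetry of the resulting null statistics.

Wang et al. [2026] show that this symmetry fails in practice. Their Asymmetry-adjusted KTD (AKTD) estimates the resulting null-tail asymmetry from an external pool of non-members. Its certificate requires the pool to have the same null distribution as the candidates. In their experiments, the certified penalty makes no discoveries, and an uncertified version reaches a false discovery proportion of $0.312$ at target $0.1$ under mismatch. This leaves a basic question: how much can an imperfect paraphraser certify by itself?

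One comparison carries little evidence, and many paraphrases of the same text share that text's peculiarities. Paraphrasing repeatedly supplies new comparisons, but it appears to compound the error. If one edit and its reversal differ in probability by a factor $\Gamma$, a path of $t$ edits and its reversal can differ by $\Gamma^t$.

Our main observation is that a rejection step prevents this loss. The resulting procedure, Serial KTD, keeps an edit only when its type of score change has been too frequent to be explained by the error bound, and then only with an explicit probability. We prove the following.

- **An exponential bound.** With per-edit error at most $\Gamma$, the comparisons satisfy the method-of-types bound for independent samples (Theorem 1). This gives FDR control without labels or a null pool (Theorem 2).
- **A bound for plain iteration.** Under the same condition, and without rejections, the summed comparisons have a moment generating function no larger than that of a biased coin-tossing walk. This bound is sharp (Theorem 3).
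- **A sharp threshold.** Suppose $k=o(n)$ of the $n$ candidates are members, with quantized score changes following a fixed law $Q$. With $T$ calls and depth $D$ per candidate, both of order $\log(n/k)$, the worst-case boundary for score-only auditors is, to first order (Theorem 4),
$$\min_{G\ge\Gamma}\{T\,I_G(Q)+D\log(G/\Gamma)\}=\log(n/k).$$
Here $I_G(Q)$ is the Kullback–Leibler divergence from $Q$ to the laws whose sign odds are at most $G$.

## 2 Related Work

**Training data detection and approximate knockoffs.** Mattern et al. [2023] compare texts with locally edited neighbours. KTD adds the knockoff filter of Barber and Candès [2015]. When a matched null pool exists, conformal p-values also control the FDR [Bates et al., 2023].

Barber et al. [2020] bound the FDR of approximate knockoffs through realized swap likelihood ratios. We measure error in the same way, and the parameter $\Gamma$ plays the role it has in the sensitivity analysis of Rosenbaum [1987]. These analyses concern knockoffs or matches of the observed data. Ours follows a chain whose law moves away from the null distribution.

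**Markov chain significance tests.** Tests that need no mixing assumption go back to Besag and Clifford [1989]. Later developments include Chikina et al. [2017, 2019], Howes [2023], Barber and Ramdas [2026], and the e-values of Dombowsky et al. [2026]. These tests are built on chains that preserve the null distribution exactly. We allow an error of constant size at every step.

**Time reversal and concentration.** Weighting a path against its reversal underlies fluctuation theorems [Crooks, 1999] and annealed importance sampling [Neal, 2001]. We combine this idea with the method of types [Csiszár, 1998] and the e-BH procedure [Wang and Ramdas, 2022].

For exactly reversible chains, the sub-Gaussian form of Theorem 3 follows from the decomposition of Lyons and Zheng [1988]; see also Carne [1985]. Nonreversible extensions use an invariant centering measure [Mathieu, 2006] or a spectral gap [Bebon and Godec, 2026]. Theorem 3 uses neither.

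## 3 Preliminaries

**Training data detection.** Candidates $X_1,\dots,X_n$ take values in a countable set of texts. Members are indexed by $\mathcal H_1$ and non-members by $\mathcal H_0$. The target model, and hence its score function $s$, is fixed. For a selected set $\widehat S$,
$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\cap\mathcal H_0|}{|\widehat S|\vee1},\qquad
\mathrm{Power}=\mathbb E\frac{|\widehat S\cap\mathcal H_1|}{|\mathcal H_1|\vee1}.$$
The target level is $q\in(0,1)$. Selecting everything with probability $q$ controls the FDR, so power $q$ is trivial.

**Approximate exchangeability.** A paraphraser is a Markov kernel $K$. A call at $x$ returns a draw from $K(x,\cdot)$ using fresh randomness. For a null text with law $P$, put
$$c(x,y)=P(x)K(x,y),\qquad \gamma(x,y)=\frac{c(x,y)}{c(y,x)},$$
with $\gamma(x,y)=\infty$ unless both terms are positive. For $\Gamma\ge1$, call $(P,K)$ **$\Gamma$-exchangeable** if
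$$c(x,y)\le\Gamma\,c(y,x)\qquad\text{for all }x,y. \tag{1}$$
Under (1), a chain started from $P$ stays in the support of $P$, and every proposed edit has $\Gamma^{-1}\le\gamma\le\Gamma$.

For example, let $K$ resample one uniformly chosen token from a masked language model. If the model's conditional probabilities are within a factor $\sqrt\Gamma$ of those of $P$, then (1) holds at every text length.

**Comparison labels.** Fix an odd map $\phi$ from $\mathbb R$ onto $\{-B,\dots,B\}$, and label an edit by
$$\ell(x,y)=\phi\{s(x)-s(y)\}=-\ell(y,x).$$
The choice $\phi=\mathrm{sign}$ records only whether the score fell.

**Asymmetry information.** Let $G\ge1$ and $p=G/(1+G)$. For a nonnegative vector $\nu$ indexed by labels, put
$$a_\nu(w)=\frac{\nu(w)}{\nu(w)+\nu(-w)},$$
with $0/0=1/2$. Let $\bar a_\nu(w)$ be the nearest point of $[1-p,p]$ to $a_\nu(w)$. Define
$$h_\nu(w)=\frac{a_\nu(w)}{\bar a_\nu(w)},\qquad I_G(\nu)=\sum_w\nu(w)\log h_\nu(w),$$
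where $0\log0=0$. The function $I_G$ is continuous and homogeneous of degree one.

For a probability vector $Q$, we have $I_G(Q)=\mathrm{KL}(Q\|Q_G)$, where
$$Q_G(w)=\{Q(w)+Q(-w)\}\,\bar a_Q(w).$$
The law $Q_G$ minimizes this divergence among laws $Q'$ with $Q'(w)\le GQ'(-w)$ for all $w$; see Appendix A.1.

## 4 Methodology

Serial KTD runs one chain for each candidate, converts its label counts into an e-value, and selects from these e-values.

### 4.1 A Pathwise Bound for Serial Knockoffs

**Algorithm 1** Serial knockoffs for one text

**Require:** text $X$, working level $G\ge1$, call budget $T$, depth budget $D$.

1. Set $Z_0=X$, label counts $N_0=0$, acceptance count $A_0=0$, and $p=G/(1+G)$.
2. At call $t$, draw $Y_t\sim K(Z_{t-1},\cdot)$ and compute $w_t=\ell(Z_{t-1},Y_t)$.
3. Add one to coordinate $w_t$ of $N_{t-1}$ to obtain $N_t$.
4. Accept the edit with probability $\{1-p/a_{N_t}(w_t)\}_+$.
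5. If it is accepted, set $(Z_t,A_t)=(Y_t,A_{t-1}+1)$. Otherwise set $(Z_t,A_t)=(Z_{t-1},A_{t-1})$.
6. Repeat steps 2–5 until $t=T$ or $A_t=D$.

The algorithm evaluates neither $P$ nor the probabilities of $K$. For the analysis, let the chain continue indefinitely and put
$$\Omega_t=\prod_{i\le t:\ \text{edit }i\text{ accepted}}\frac{G}{\gamma(Z_{i-1},Z_i)}.$$

**Theorem 1 (Pathwise exponential bound).** *Let $X\sim P$, with $P$, $K$ and $s$ arbitrary. For every $t$ and every count vector $\nu$ with total $t$,*
$$\mathbb E\big[\mathbf 1\{N_t=\nu\}\,\Omega_t\big]\le e^{-I_G(\nu)}.$$
*In particular, if $(P,K)$ is $\Gamma$-exchangeable and $G=\Gamma$, then*
$$\mathbb P(N_t=\nu)\le e^{-tI_\Gamma(\nu/t)}. \tag{2}$$

Inequality (2) is exactly the method-of-types bound for $t$ independent null texts, each compared with one $\Gamma$-exchangeable knockoff. Here all $t$ comparisons come from one text.

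The proof, in Appendix A.2, treats $h_\nu(w)$ as the payoff of a bet. The acceptance rule leaves the stake at the current text and sends only the profit along the edit. The profit arriving at a text is then paid for by that text's losses on the reverse edit. Consequently, a suitably weighted law of the chain stays below $P$ at every step.

### 4.2 FDR-Controlled Selection

Run Algorithm 1 on candidate $j$, and let $t_j$ be its last call. Any rule for stopping earlier is also allowed. Define
$$E_j=\sum_{t=1}^{t_j}\frac{\exp\{I_G(N_{j,t})+A_{j,t}\log(G/\Gamma)\}}{t\,(t+1)^{2B+1}}. \tag{3}$$
Let $R$ be the largest $r\ge1$ such that at least $r$ candidates have $E_j\ge n/(qr)$. Serial KTD selects
$$\widehat S=\{j:E_j\ge n/(qR)\},$$
or the empty set if no such $r$ exists.

Each non-member may have its own law $P_j$, with ratio $\gamma_j$. Its realized excess asymmetry is
$$\Delta_j=\max_{0\le t\le t_j}\ \sum_{i\le t:\ \text{accepted}}\log\frac{\gamma_j(Z_{j,i-1},Z_{j,i})}{\Gamma}\ \in[0,\infty].$$

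**Theorem 2 (Pool-free certificate).** *Fix $G,\Gamma\ge1$. For every paraphraser and every joint law of the candidates,*
$$\mathrm{FDR}\le q+\mathbb E\left[\frac{\sum_{j\in\widehat S\cap\mathcal H_0}(1-e^{-\Delta_j})}{|\widehat S|\vee1}\right].$$
*If $(P_j,K)$ is $\Gamma$-exchangeable for every $j\in\mathcal H_0$, then $\mathrm{FDR}\le q$.*

The proof is in Appendix A.3. Only accepted edits enter $\Delta_j$, and earlier edits with small error offset later edits with large error. The chains themselves do not use $\Gamma$, so one run can be rescored at several values of $\Gamma$ for a sensitivity analysis.

### 4.3 Plain Iteration and the KTD Statistic

If every edit is accepted, null-tail asymmetry can accumulate. Take texts $1,\dots,H$, with $H\ge3$ and $s(x)=x$, and put $p_\Gamma=\Gamma/(1+\Gamma)$. Where possible, move up with probability $p_\Gamma/2$ and down with probability $(1-p_\Gamma)/2$. Jump between $1$ and $H$ with probability $\epsilon$ in each direction, and otherwise stay.

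The uniform law satisfies (1). As $\epsilon\to0$, however, the stationary law becomes proportional to $\Gamma^x$. In the long run, score drops of size $H-1$ then outnumber equally large rises by a factor tending to $\Gamma^{H-1}$.

The sum of the comparisons nevertheless remains controlled.

**Theorem 3 (Plain iteration).** *Let $(P,K)$ be $\Gamma$-exchangeable, let $Z_0\sim P$, and let $Z_i\sim K(Z_{i-1},\cdot)$. For every antisymmetric $F$ with $|F|\le1$ and every $\lambda\ge0$,*
$$\mathbb E\exp\Big\{\lambda\sum_{i=1}^TF(Z_{i-1},Z_i)\Big\}\le\{p_\Gamma e^\lambda+(1-p_\Gamma)e^{-\lambda}\}^T.$$
*For each $\Gamma$, $T$ and $\lambda$, the right side is the supremum of the left side over such $(P,K,F)$.*

The proof is in Appendix A.4. This theorem applies to the averaged KTD statistic
$$W=s(X)-\frac1m\sum_{r=1}^m s(\widetilde X^{(r)}),$$
which need not be sign symmetric. Suppose that one edit changes the score by at most one and that each knockoff is produced by $T$ edits. Under (1), Jensen's and Markov's inequalities give, for every $m$,
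$$\mathbb P\{W\ge(2a-1)T\}\le e^{-T\,\mathrm{kl}(a,p_\Gamma)},\qquad p_\Gamma\le a\le1,$$
where $\mathrm{kl}$ is the Bernoulli divergence.

## 5 Power Analysis

We now ask how many calls Serial KTD needs, whether another auditor could use fewer, and whether more knockoffs can substitute for depth.

### 5.1 Setup

A **$(T,D)$-auditor** sees only scores. It may call $K$ on any text it already holds, in any adaptive and randomized order. For each candidate, it makes at most $T$ calls and produces no text more than $D$ successive edits from that candidate. Serial KTD is such an auditor. KTD and AKTD with generator $K$ have $D=1$.

Fix $\Gamma$, $q$, $\phi$ and a law $Q$ on labels. Let $k=|\mathcal H_1|\ge1$ and assume
$$L=\log(n/k)\to\infty.$$
Members have **profile $Q$** if the law of $\ell(x,Y)$, with $Y\sim K(x,\cdot)$, is within $o(1)$ of $Q$ in total variation. This must hold uniformly over texts $x$ reachable from a member by fewer than $D$ edits. For single-token edits, it holds if texts are much longer than $D$ and edits at positions not yet changed have label law $Q$.

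### 5.2 The Threshold for Calls and Depth

For $\tau,\delta\in(0,\infty)$, set $T=\lfloor\tau L\rfloor$, $D=\lfloor\delta L\rfloor$, and
$$\Phi=\min_{G\ge\Gamma}\{\tau I_G(Q)+\delta\log(G/\Gamma)\}.$$

**Theorem 4 (Sharp threshold).**

*(i) If $\Phi>1$ and members have profile $Q$, then Serial KTD, run with a minimizing $G$, has power tending to one.*

*(ii) If $\Phi<1$, there are families of instances with independent candidates, $\Gamma$-exchangeable non-members, and $k$ members of profile $Q$, with the following property. Every $(T,D)$-auditor with $\mathrm{FDR}\le q$ on these instances has worst-case power at most $q+o(1)$. This holds even if the auditor knows the null and member distributions.*

*(iii) If some $G\ge\Gamma$ satisfies $I_G(Q)=0$ and $\delta\log(G/\Gamma)<1$, then the conclusion of (ii) holds for every sequence of finite call budgets $T$.*

The proofs are in Appendices A.5 and A.6.

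**Unrestricted depth.** When $D=T$, the minimizer is $G=\Gamma$, so Serial KTD needs no knowledge of $Q$. For every $Q$ with $I_\Gamma(Q)>0$, it attains the optimal first-order budget
$$\frac{\log(n/k)}{I_\Gamma(Q)}.$$
If each edit lowers a member's score with probability $a>p_\Gamma$, and raises it otherwise, this budget for sign labels is $\log(n/k)/\mathrm{kl}(a,p_\Gamma)$.

An exact profile is not needed here. If the label laws vary within a closed convex set $\mathcal Q$, power tends to one whenever $\tau\min_{Q\in\mathcal Q}I_\Gamma(Q)>1$.

**Parallel knockoffs.** If $Q$ has symmetric support, then $I_G(Q)=0$ for some finite $G$. Part (iii) shows that depth of order $\log(n/k)$ is then necessary. In particular, every valid depth-one method has asymptotically trivial worst-case power, however many knockoffs and matched nulls it uses.

**Limitations and scope.** The bound $\Gamma$ is an assumption, and we do not estimate it. It neither implies nor follows from the same-null assumption of AKTD, and it is most plausible for local edits. The profile condition describes memorization that persists over several edits. The lower bounds are worst-case statements, so a matched pool can still help on particular instances. We have not optimized the polynomial factor in (3), and we report no experiments.

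## 6 Conclusion

An approximately exchangeable paraphraser can be iterated without weakening the exponential bound that independent comparisons would give. Given a per-edit error bound, this yields finite-sample FDR control with no calibration pool. For sparse members with a fixed profile, the procedure attains the first-order worst-case tradeoff between calls and depth among all score-only auditors.

# APPENDIX

## A Proofs for Serial KTD

### A.1 The Asymmetry Information

Call $h\ge0$ *admissible* if $ph(w)+(1-p)h(-w)\le1$ for every label $w$.

**Lemma 1.** *The function $h_\nu$ is admissible and maximizes $\sum_w\nu(w)\log h(w)$ over admissible $h$. Moreover, for every $w$,*
$$\min\{h_\nu(w),1\}+G\{h_\nu(-w)-1\}_+\le1. \tag{4}$$

*Proof.* If $a_\nu(w)\in[1-p,p]$, then $h_\nu(\pm w)=1$, and both admissibility and (4) hold for this pair.

Otherwise, orient the pair so that $a=a_\nu(w)>p$. Then
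$$h_\nu(w)=\frac ap>1>\frac{1-a}{1-p}=h_\nu(-w),\qquad ph_\nu(w)+(1-p)h_\nu(-w)=1.$$
The other admissibility inequality follows because $p\ge1/2$. The displayed identity rearranges to $h_\nu(-w)+G\{h_\nu(w)-1\}=1$, which is (4) at $-w$. At $w$, the left side of (4) equals one.

Now let $h$ be admissible. For any pair, write $a=a_\nu(w)$ and $\bar a=\bar a_\nu(w)$. Jensen's inequality, with terms of zero weight omitted, gives
$$a\log\frac{h(w)}{h_\nu(w)}+(1-a)\log\frac{h(-w)}{h_\nu(-w)}
\le\log\{\bar a h(w)+(1-\bar a)h(-w)\}\le0.$$
The last step uses $\bar a\in[1-p,p]$. Weighting each pair by its mass and summing proves maximality. ∎

If $Q'(w)\le GQ'(-w)$ for all $w$, admissibility gives $\sum_wQ'(w)h_Q(w)\le1$. Jensen's inequality then gives $\mathrm{KL}(Q\|Q')\ge I_G(Q)$, as stated in Section 3.

### A.2 Proof of Theorem 1

For a count vector $\nu$ with total $t$, define
$$\mu_\nu(x)=\mathbb E[\mathbf 1\{N_t=\nu,\ Z_t=x\}\,\Omega_t].$$
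Set $\mu_\nu=0$ if $\nu$ has a negative coordinate. We prove by induction on $t$ that
$$\mu_\nu(x)\le e^{-I_G(\nu)}P(x)\qquad\text{for all }x. \tag{5}$$
Equality holds at $t=0$.

Fix $\nu$ with total $t\ge1$. Write $h=h_\nu$, and let $e_w$ be the unit vector at label $w$. If $\nu(w)\ge1$, then $h(w)>0$. Applying Lemma 1 to $\nu-e_w$ with the admissible function $h$ gives
$$I_G(\nu-e_w)\ge I_G(\nu)-\log h(w).$$
The induction hypothesis therefore yields
$$\mu_{\nu-e_w}(x)\le e^{-I_G(\nu)}h(w)P(x). \tag{6}$$
This also holds when $\nu(w)=0$, since the left side then vanishes.

The algorithm uses the *updated* counts. Hence a step with label $w$ that arrives at $\nu$ is accepted with probability $\alpha(w)=\{1-1/h(w)\}_+$. Setting $\alpha(w)=0$ when $h(w)=0$, we have
$$h(1-\alpha)=\min(h,1),\qquad h\alpha=(h-1)_+.$$

The chain ends at $x$ either by rejecting an edit from $x$ or by accepting an edit into $x$. With $w=\ell(x,y)$ inside the sum,
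$$\mu_\nu(x)=\sum_y\Big[\mu_{\nu-e_w}(x)K(x,y)\{1-\alpha(w)\}
+\mu_{\nu-e_{-w}}(y)K(y,x)\,\alpha(-w)\frac{G}{\gamma(y,x)}\Big].$$
By the definition of $\gamma$, we always have $c(y,x)/\gamma(y,x)\le c(x,y)$. Applying (6) and then (4),
$$\mu_\nu(x)\le e^{-I_G(\nu)}\sum_yc(x,y)\big[\min\{h(w),1\}+G\{h(-w)-1\}_+\big]\le e^{-I_G(\nu)}P(x).$$
This proves (5), and summing over $x$ proves the first claim. Under (1) with $G=\Gamma$, we have $\Omega_t\ge1$ almost surely, which gives (2). ∎

### A.3 Proof of Theorem 2

Fix $j\in\mathcal H_0$. There are at most $(t+1)^{2B}$ count vectors with total $t$, so Theorem 1 gives
$$\mathbb E\big[e^{I_G(N_{j,t})}\Omega_{j,t}\big]\le(t+1)^{2B}.$$
For $t\le t_j$, we have $(G/\Gamma)^{A_{j,t}}e^{-\Delta_j}\le\Omega_{j,t}$. All terms are nonnegative, so for any stopping rule,
$$\mathbb E[E_je^{-\Delta_j}]\le\sum_{t\ge1}\frac{\mathbb E[e^{I_G(N_{j,t})}\Omega_{j,t}]}{t(t+1)^{2B+1}}\le\sum_{t\ge1}\frac1{t(t+1)}=1.$$

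The selection rule ensures $\mathbf 1\{j\in\widehat S\}/(|\widehat S|\vee1)\le qE_j/n$. Hence
$$\mathbb E\left[\frac{\sum_{j\in\widehat S\cap\mathcal H_0}e^{-\Delta_j}}{|\widehat S|\vee1}\right]\le\frac{q|\mathcal H_0|}{n}\le q,$$
which is the first claim. Under (1), $\Delta_j=0$ almost surely for every non-member. ∎

### A.4 Proof of Theorem 3

Assume $\lambda>0$ and restrict to the support of $P$. In this proof, write $p=p_\Gamma$ and $\varepsilon=\log\Gamma$, and set
$$\rho=pe^\lambda+(1-p)e^{-\lambda},\quad a=\frac{pe^\lambda}{\rho},\quad
\theta=\frac{p+a-1}{2a-1},\quad\kappa=\theta^\theta(1-\theta)^{1-\theta}.$$
Since $1/2\le p<a<1$, we have $\theta\in[1/2,1)$ and $\theta a+(1-\theta)(1-a)=p$.

On edges with $c(x,y)>0$, define the antisymmetric function
$$z=\frac{\lambda F+(1-\theta)\log\gamma}{\lambda+(1-\theta)\varepsilon}\in[-1,1],$$
and put
$$u=\frac{\theta e^{\lambda z}}{\rho},\qquad v=\frac{(1-\theta)e^{-(\lambda+\varepsilon)z}}{\rho}.$$
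The sum $u+v$ is convex in $z$. Its values at $z=1$ and $z=-1$ are
$$\frac{\theta a+(1-\theta)(1-a)}{p}=1,\qquad\frac{\theta(1-a)+(1-\theta)a}{1-p}=1.$$
Thus $u+v\le1$. Antisymmetry of $z$ gives
$$u(x,y)^\theta\{v(y,x)/\gamma(x,y)\}^{1-\theta}=(\kappa/\rho)\,e^{\lambda F(x,y)}. \tag{7}$$

Let $\bar u(x)=\sum_yK(x,y)u(x,y)$, and define $\bar v$ in the same way. Since $\bar u+\bar v\le1$, the weighted arithmetic–geometric mean inequality gives
$$\bar u^\theta\bar v^{1-\theta}\le\kappa,\qquad(\mathbb E_P\bar u)^\theta(\mathbb E_P\bar v)^{1-\theta}\le\kappa.$$

For a path $\mathbf x=(x_0,\dots,x_T)$, let $\pi(\mathbf x)$ be its probability. The reversed path has probability $\pi^R(\mathbf x)=\pi(\mathbf x)/\prod_i\gamma(x_{i-1},x_i)$. Define
$$U(\mathbf x)=\pi(\mathbf x)\frac{\prod_{i=1}^Tu(x_{i-1},x_i)}{\prod_{i=1}^{T-1}\bar u(x_i)},\qquad
V(\mathbf x)=\pi^R(\mathbf x)\frac{\prod_{i=1}^Tv(x_i,x_{i-1})}{\prod_{i=1}^{T-1}\bar v(x_i)}.$$
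Summing $U$ from $x_T$ backwards gives $\mathbb E_P\bar u$. Summing $V$ from $x_0$ forwards gives $\mathbb E_P\bar v$. By (7) and Hölder's inequality,
$$\Big(\frac\kappa\rho\Big)^T\mathbb E\,e^{\lambda\sum_iF(Z_{i-1},Z_i)}
=\sum_{\mathbf x}U^\theta V^{1-\theta}\prod_{i=1}^{T-1}\bar u(x_i)^\theta\bar v(x_i)^{1-\theta}
\le\kappa^{T-1}(\mathbb E_P\bar u)^\theta(\mathbb E_P\bar v)^{1-\theta}\le\kappa^T.$$
This proves the bound.

For sharpness, take $P$ uniform on $\{1,\dots,H\}$ and $F(x,y)=\mathrm{sign}(x-y)$. Let the chain move down with probability $p$ and up with probability $1-p$, staying put if the move would leave the interval. Condition (1) holds. With probability at least $1-2T/H$, the starting point is at least $T$ steps from both ends. From such a point, the $T$ increments are independent signs with bias $p$. Letting $H\to\infty$ completes the proof. ∎

### A.5 Proof of Theorem 4(i)

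The function $\log G\mapsto I_G(Q)$ is continuously differentiable, with derivative $-r_G$, where
$$r_G=\sum_w\big[Q(w)-p\{Q(w)+Q(-w)\}\big]_+\le\tfrac12.$$
The objective defining $\Phi$ tends to infinity with $G$, so it has a minimizer. Fix one. The first-order condition is $\tau r_G\le\delta$, with equality if $G>\Gamma$. Therefore
$$\Phi=\tau\{I_G(Q)+r_G\log(G/\Gamma)\}. \tag{8}$$
It also follows that $G=\Gamma$ when $\delta=\tau$.

Choose $\xi>0$ with $(1-\xi)\Phi>1$, and let $t=\lfloor(1-\xi)\tau L\rfloor$. Consider one member. If its chain reaches $D$ acceptances, extend the label process by independent draws from $Q$, with the same acceptance rule. Every conditional label law of this extended process is within $o(1)$ of $Q$. The martingale variance bound gives, uniformly in $i$ and over members,
$$\mathbb E\|N_i/i-Q\|_1\le o(1)+\frac{2B+1}{\sqrt i}. \tag{9}$$

For each $w$ with $Q(w)>0$, the acceptance probability $\{1-p/a_\nu(w)\}_+$ is bounded and continuous at $\nu=Q$. Other labels have probability $o(1)$. By (9), the average acceptance probability over the first $t$ calls converges in probability to
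$$\sum_{w:Q(w)>0}Q(w)\{1-p/a_Q(w)\}_+=r_G.$$
A second martingale variance bound gives $A_t/t\to r_G$ in probability.

Since $(1-\xi)\tau r_G<\delta$, we have $A_t<D$ with probability tending to one. On this event, the extension has not been used. Keeping only term $t$ of (3) and applying (8) and (9),
$$\log E_j\ge(1-\xi)\Phi L-o_{\mathbb P}(L),$$
uniformly over members.

Let $f$ be the fraction of members with $E_j<2n/(qk)$. The last display shows that $\mathbb Ef\to0$. If $f\le1/2$, then $R\ge k/2$ and all the other members are selected. Hence $\mathrm{Power}\ge1-2\mathbb Ef\to1$.

For the convex-set statement in Section 5.2, take $G=\Gamma$ and $t=T=D$. The average of the conditional label laws lies in $\mathcal Q$, so the distance from $N_T/T$ to $\mathcal Q$ tends to zero in probability. Uniform continuity of $I_\Gamma$ on the simplex and the preceding selection argument give the claim. ∎

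### A.6 Proof of Theorem 4(ii) and (iii)

**Lemma 2.** *Suppose candidates carry independent observations, with law $\mathbb Q_0$ for non-members and $\mathbb Q_1\ll\mathbb Q_0$ for members. Let $\Lambda=d\mathbb Q_1/d\mathbb Q_0$, and suppose $\mathbb Q_1(\Lambda>M)\to0$ for some $M=o(n/k)$. Then any rule with $\mathrm{FDR}\le q$ for every placement of the $k$ members has worst-case power at most $q+o(1)$.*

*Proof.* Form $k$ disjoint blocks of size $b=\lfloor n/k\rfloor$, and independently place one member uniformly in each. The posterior membership probability of candidate $j$ is $\Lambda_j/\sum_i\Lambda_i$, with the sum taken over its block.

Over the non-members of a block, the sum of $\Lambda_i\mathbf 1\{\Lambda_i\le M\}$ has mean $b\{1-o(1)\}$ and variance at most $bM=o(b^2)$. It therefore exceeds $b/2$ with probability tending to one. Let $\mathcal U$ be the set of candidates whose posterior probability is at most $2M/b$. It follows that
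$$\mathbb E|\mathcal H_1\setminus\mathcal U|=o(k),\qquad
\mathbb E\frac{|\widehat S\cap\mathcal H_1\cap\mathcal U|}{|\widehat S|\vee1}\le\frac{2M}b.$$
The second inequality follows by conditioning on the observations and the rule's randomness.

Fix $\xi>0$, and let $\mathcal A$ be the event that $|\widehat S\cap\mathcal H_1|\ge\xi k$ and $|\mathcal H_1\setminus\mathcal U|\le\xi k/2$. On $\mathcal A$, the false discovery proportion is at least
$$1-\frac{2|\widehat S\cap\mathcal H_1\cap\mathcal U|}{|\widehat S|}.$$
Thus $\mathbb P(\mathcal A)\le q+4M/b$. By Markov's inequality, the average power is at most $\xi+\mathbb P(\mathcal A)+o(1)$. Let $\xi\downarrow0$. ∎

**Construction.** Take $G$ minimizing the objective for part (ii), or $G$ as given in part (iii). Choose real numbers $d_b$ with $\phi(d_b)=b$ for $1\le b\le B$. Give $z\in\mathbb Z^B$ the score $s(z)=-\sum_bd_bz_b$. A step of type $\pm b$ changes $z_b$ by $\pm1$ and has label $\pm b$. A step of type zero stays put.

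The text space has two disjoint components.

- The member component is $\mathbb Z^B$, and step types have law $Q$. Members start at the origin, so they have profile $Q$.
- The null component is a copy of $\{z:\|z\|_1\le D\}$. Step types have law $Q_G$, and a step that would leave this set stays put.

If $Q(b)+Q(-b)>0$, the ratio $Q_G(b)/Q_G(-b)$ lies in $[1/G,G]$. We can therefore choose $\varrho_b\in[\Gamma/G,G/\Gamma]$ such that
$$\frac{Q_G(b)}{\varrho_b\,Q_G(-b)}\in[1/\Gamma,\Gamma].$$
For the remaining $b$, put $\varrho_b=1$. Draw non-members independently from $P(z)\propto\prod_b\varrho_b^{z_b}$ on the null component. The displayed ratio is the value of $\gamma$ for a step of type $b$, so (1) holds. Also,
$$P(0)\ge(2D+1)^{-B}(\Gamma/G)^D.$$

**Reduction.** For each candidate, reveal its starting coordinates and the $T$ independent step types that its successive calls will use. All scores seen by a $(T,D)$-auditor can be computed from these data and the auditor's own randomness. The computation is the same in both components, because a member's descendants cannot leave the ball within depth $D$. It is therefore enough to apply Lemma 2 to the revealed data.

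Their likelihood ratio is
$$\Lambda=\frac{\mathbf 1\{z=0\}}{P(0)}\prod_{i=1}^T\frac{Q(w_i)}{Q_G(w_i)}.$$
For part (ii), the law of large numbers under the member distribution gives
$$\log\Lambda\le B\log(2D+1)+D\log(G/\Gamma)+TI_G(Q)+o_{\mathbb P}(L)=\{\Phi+o_{\mathbb P}(1)\}L.$$
For part (iii), $Q=Q_G$, so the product equals one for every $T$. Then $\log\Lambda\le\{\delta\log(G/\Gamma)+o(1)\}L$.

In both cases, Lemma 2 applies with $M=(n/k)^{\zeta}$ for some $\zeta<1$. The lemma allows the rule to know both distributions, so an independent matched null pool does not change the conclusion. ∎
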